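\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{ithm}{Theorem}
\newtheorem*{thm*}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}[lem]{Corollary}
\newtheorem{defn}[lem]{Definition}
\newtheorem{ex}[lem]{Example}
\newtheorem{obs}[lem]{Observation}
\newtheorem{rem}[lem]{Remark}
\newtheorem{question}[lem]{Question}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\Sd}{\Sigma_{\mathrm{diff}}}
\newcommand{\St}{\Sigma_{\mathrm{thresh}}}
\DeclareMathOperator{\mrank}{mRank}
\DeclareMathOperator{\orank}{oRank}
\DeclareMathOperator{\srank}{sRank}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}

\title{Matrices of full monotone rank that look two-dimensional}
\author{Claude}
\date{Autonomous unpublished manuscript}

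\begin{document}

\begin{abstract}
The monotone rank of a matrix is the least rank of a matrix with the same ordering in every column. Lienkaemper bounded it from below by an oriented matroid completion rank, and asked how large the gap between the two can be. We show that the gap can be as large as the number of columns allows. For every $n\ge2$ and $m\ge Cn^3\log^2n$, there is an $m\times n$ matrix of oriented matroid rank two and monotone rank $n$. Any half of its rows still have monotone rank $n$, but any $cm/(n^{12}\log^5n)$ of its rows have monotone rank at most two. Here $c,C>0$ are absolute constants. Thus, for fixed $n$, a matrix of full monotone rank can be planar on every sample of rows up to a linear size. For all $m,n\ge2$, the monotone rank can be at least $\min(m,n)/150$ while the oriented matroid bound is at most two, even if the oriented matroids are required to be representable. Finally, for $2\le k\le n$ and $m\ge Cn^9$, we show that the largest monotone rank of an $m\times n$ matrix in which every $k$ columns have monotone rank at most two is of order $n/k$.
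\end{abstract}

\maketitle

\section{Introduction}

Suppose each column of a data matrix has passed through its own unknown monotone function. Then all we can trust is the order of the entries in each column. The \emph{monotone rank} $\mrank(A)$, due to Egger, Itskov, Wu and Yarosh (see \cite{L}), is the least rank compatible with these orders. Even recognizing monotone rank two is NP-hard \cite[Theorem 4]{L}, so it is natural to look for lower bounds.

Lienkaemper \cite{L} records the column orders in two sets of sign vectors, and completes each set to the topes of an oriented matroid of least possible rank. This gives the \emph{oriented matroid rank} $\orank(A)$, which is at least as strong as her Radon and VC bounds. If both oriented matroids are required to be representable, we obtain her sign rank bound, which we write $\srank(A)$. We recall the definitions in Section \ref{sec:orders}. They give
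\[
\orank(A)\le\srank(A)\le\mrank(A).
\]

\begin{ex}\label{ex:cyclic}
Consider
\[
A=\begin{pmatrix}4&3&2&1\\0&4&3&2\\1&0&4&3\\2&1&0&4\\3&2&1&0\end{pmatrix}.
\]
The difference of any two rows changes sign at most twice, and in each column the entries below a threshold occupy a cyclic interval of rows. This gives $\srank(A)\le3$. However, in any matrix with the same column orders, the four differences of consecutive rows form a strictly diagonally dominant matrix. So $\mrank(A)=4$. The bounds miss this because they forget that differences of rows, taken around a cycle, sum to zero.
\end{ex}

\textbf{How much of the monotone rank can such bounds miss?}
This is asked for $\orank$ in \cite[Section 6]{L}, along with the question of how high the monotone rank can be. We first review what is known. Goodman and Pollack \cite{GP} found an allowable sequence that is not realizable in the plane. Its permutations are the column orders of a matrix with $\orank=2$ and $\mrank\ge3$. Recognizing realizable sequences is hard \cite{HM}, and Padrol and Philippe \cite{PP} develop their higher-dimensional theory. In social choice, columns are voters and rows are alternatives. There, Bogomolnaia and Laslier \cite{BL} show that the Condorcet cycle on $N$ alternatives needs Euclidean dimension $N-1$. Chen, Pruhs and Woeginger \cite{CPW} and Peters \cite{Pe} show that Euclidean preferences of a fixed dimension have no finite list of forbidden configurations. Those obstruction theorems show that local tests can miss one dimension; we ask how many they can miss. For a single sign matrix, sign rank has been separated from the VC dimension \cite{AMY} and from topological relaxations \cite{BHHLT,Z}. The loss we study is a different one, since it occurs even when the sign ranks are known exactly.

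Throughout, the entries within each column of $A$ are distinct, $\log$ is the natural logarithm, and $c,C$ are positive absolute constants which may change between statements.

We begin by extending Example \ref{ex:cyclic}. The matrix is the Condorcet cycle, and its high rank is essentially the result of \cite{BL}. What we add is that the bounds of \cite{L} do not see it.

\begin{ithm}\label{thm:cyclic}
For $m\ge2$ and $n\ge1$, the largest monotone rank of an $m\times n$ matrix is $\min(m-1,n)$. It is attained by a matrix with $\orank(A)\le\srank(A)\le3$.
\end{ithm}

One might hope to repair this by building the relations among differences into the relaxation, as allowable sequences do, or by testing small submatrices exactly. The rest of the paper shows that neither repair works in the worst case. We work at oriented matroid rank two, which is the smallest value where a gap is possible. The column orders in all the remaining examples belong to an allowable sequence.

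\begin{ithm}\label{thm:linear}
\leavevmode
\begin{enumerate}
\item[(a)] For all $m,n\ge2$, there is an $m\times n$ matrix with $\srank(A)\le2$ and $\mrank(A)\ge\min(m,n)/150$.
\item[(b)] For $m\ge4n$, there is an $m\times n$ matrix with $\orank(A)\le2$ and $\mrank(A)\ge\bigl(1-C/\log(m/n)\bigr)n$.
\end{enumerate}
\end{ithm}

Our main result reaches full rank and hides it from every small sample of rows.

\begin{ithm}\label{thm:main}
For $n\ge2$ and $m\ge Cn^3\log^2n$, there is an $m\times n$ matrix $A$ with $\orank(A)=2$ such that
\begin{enumerate}
\item[(a)] every submatrix formed by at least $m/2$ rows of $A$ has monotone rank $n$;
\item[(b)] every submatrix formed by at most $cm/(n^{12}\log^5n)$ rows of $A$ has monotone rank at most two.
\end{enumerate}
\end{ithm}

Part (b) has content once $m$ exceeds $n^{12}\log^5n$ by a large constant factor. For fixed $n$ it covers a constant fraction of the rows. In contrast, a matrix of ordinary rank $n$ always has $n$ rows that witness its rank. The theorem is modeled on Erd\H os's graphs of high chromatic number in which all subgraphs up to a linear size are three-colorable \cite{Er}.

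For samples of columns, we find the worst case up to a constant factor.

\begin{ithm}\label{thm:columns}
Let $2\le k\le n$. If every $k$ columns of an $m\times n$ matrix have monotone rank at most two, then the matrix has monotone rank at most $2\lceil n/k\rceil$. Conversely, for $m\ge Cn^9$ there is such a matrix $A$ with $\mrank(A)\ge cn/k$. It can be chosen so that $\srank(A)\le2$ and every $cm/n^7$ rows have monotone rank at most two.
\end{ithm}

The last three theorems come from one construction. We sweep a planar point arrangement in $n$ directions, chosen so that many points are hit simultaneously, and break the ties. Any way of doing this has oriented matroid rank at most two. If ties are plentiful, most ways have high monotone rank. If ties are sparse, every way can be realized by moving the points in the plane. A random subset of a large grid has plentiful ties overall and sparse ties on each small subset.

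Section \ref{sec:orders} recalls the definitions and proves Theorem \ref{thm:cyclic}. Section \ref{sec:ties} introduces tie-breaking and gives an explicit example. Section \ref{sec:high} gives lower bounds on monotone rank and proves Theorem \ref{thm:linear}. Section \ref{sec:local} studies random subsets of the grid and proves Theorems \ref{thm:main} and \ref{thm:columns}. Section \ref{sec:open} lists open questions.

\section{Column orders and sign vectors}\label{sec:orders}

Let $A=(a_{ij})$ be an $m\times n$ matrix. A real matrix $B$ of the same size \emph{represents} $A$ if $\sign(b_{ij}-b_{kj})=\sign(a_{ij}-a_{kj})$ for all $i,k,j$. The monotone rank of $A$ is the least rank of a matrix representing $A$. This agrees with the definition by monotone functions in \cite{L}, since negating a column of $B$ does not change its rank. Passing to a submatrix cannot increase monotone rank.

\begin{defn}[\cite{L}]
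The set $\Sd(A)\subseteq\{+,-\}^n$ of \emph{difference topes} consists of the vectors
\[
\sigma_{ik}=\bigl(\sign(a_{ij}-a_{kj})\bigr)_{j\in[n]},\qquad i\ne k.
\]
The set $\St(A)\subseteq\{+,-\}^m$ of \emph{threshold topes} consists of the vectors $\pm(\sign(a_{ij}-\theta))_{i\in[m]}$, where $j\in[n]$ and $\theta$ is not an entry of column $j$.
\end{defn}

For a set $\Sigma$ of sign vectors, let $\orank(\Sigma)$ be the least rank of an oriented matroid having every member of $\Sigma$ as a tope. Let $\srank(\Sigma)$ be the least rank of a representable one. Equivalently, $\srank(\Sigma)$ is the sign rank of the matrix whose rows are the members of $\Sigma$. Put
\begin{align*}
\orank(A)&=\max\bigl(\orank(\Sd(A)),\ \orank(\St(A))-1\bigr),\\
\srank(A)&=\max\bigl(\srank(\Sd(A)),\ \srank(\St(A))-1\bigr).
\end{align*}
The inequality $\srank(A)\le\mrank(A)$ is \cite[Proposition 3.16]{L}. We use two standard ways to bound sign rank. Vectors with at most $d-1$ sign changes are sign patterns of polynomials of degree at most $d-1$, so they have sign rank at most $d$. Vectors cut out of a fixed point arrangement in $\R^d$ by affine hyperplanes have sign rank at most $d+1$.

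\begin{obs}\label{obs:one}
If $\orank(A)\le1$, then $\mrank(A)\le1$. Indeed, an oriented matroid of rank one has only two topes $\pm X$. So every column of $A$ is ordered like the first column or like its negative.
\end{obs}

\begin{proof}[Proof of Theorem \ref{thm:cyclic}]
Subtracting the first row from every row preserves the column orders. Hence every $m\times n$ matrix has monotone rank at most $r=\min(m-1,n)$. Put $N=r+1$ and $j'=\min(j,r)$, and define
\[
a_{ij}=\begin{cases}(i-j'-1)\bmod N&\text{if }i\le N,\\ i&\text{if }i>N.\end{cases}
\]
For $j\le r$, column $j$ lists the first $N$ rows in the increasing order $j+1,\dots,N,1,\dots,j$.

Let $B$ represent $A$. For $i\in[N]$ and $j\in[r]$, put $d_{ij}=b_{i+1,j}-b_{ij}$, reading the row index $N+1$ as $1$. Then $d_{jj}<0$, all other $d_{ij}$ are positive, and $\sum_{i=1}^Nd_{ij}=0$. Since $d_{Nj}>0$,
\[
|d_{jj}|>\sum_{i\in[r],\,i\ne j}|d_{ij}|.
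\]
So $(d_{ij})_{i,j\in[r]}$ is strictly diagonally dominant, and hence invertible. It follows that $B$ has rank at least $r$.

For $i<k\le N$, we have $a_{ij}>a_{kj}$ exactly when $i\le j'<k$. A difference tope involving a later row is constant. Thus every difference tope has at most two sign changes, and $\srank(\Sd(A))\le3$.

Now place rows $1,\dots,N$ in order on a circle in the plane $z=0$ of $\R^3$, and place row $N+t$ at $(0,0,t)$. The rows below a threshold form either a cyclic interval of $[N]$ or a set $[N+t]$. A cyclic interval is the negative set of an affine function $\ell(x,y)$ on the circle. It is therefore cut out by $\ell(x,y)+Kz$ for large $K$. The set $[N+t]$ is cut out by a horizontal plane. So $\srank(\St(A))\le4$.
\end{proof}

\section{Breaking ties in a planar point arrangement}\label{sec:ties}

Fix pairwise linearly independent vectors $h_1,\dots,h_n\in\R^2$ that lie in an open half-plane and are listed in angular order. A \emph{$j$-line} is a level set of $p\mapsto p\cdot h_j$, and a \emph{sweep line} is a $j$-line for some $j$. Two distinct points are \emph{tied in column $j$} if they lie on a common $j$-line. This happens for at most one $j$.

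\begin{defn}
Let $\cP\subset\R^2$ be finite. A \emph{refinement} of $\cP$ is a matrix $A$ with rows indexed by $\cP$ and columns indexed by $[n]$, such that $a_{pj}<a_{qj}$ whenever $p\cdot h_j<q\cdot h_j$.
\end{defn}

We identify refinements with the same column orders. A refinement is then an independent choice, for each sweep line $L$, of a linear order on $L\cap\cP$. We call it \emph{tilted} if each of these orders is one of the two in which the points occur along $L$. A refinement extends to any larger set of points or directions, and a tilted refinement has a tilted extension.

\subsection{Refinements have oriented matroid rank at most two}

We use the following case of the topological representation theorem \cite[Chapter 6]{BLSWZ}. Consider a wiring diagram of $m\ge3$ pseudolines in which each pair crosses exactly once, one pair at a time. Each face has a sign vector recording which wires pass above it and which pass below it. These sign vectors and their negatives are the topes of an oriented matroid of rank three.

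\begin{lem}\label{lem:orank}
Every refinement $A$ has $\orank(A)\le2$, and its column orders belong to a simple allowable sequence. If $A$ is tilted, then $\srank(A)\le2$.
\end{lem}

\begin{proof}
For $p\ne q$, the signs of $(p-q)\cdot h_1,\dots,(p-q)\cdot h_n$ form a monotone sequence with at most one zero. However the zero is replaced by a sign, the result has at most one sign change. Hence $\orank(\Sd(A))\le\srank(\Sd(A))\le2$.

Let $\pi_1,\dots,\pi_n$ be the column orders, and let $\pi_{n+1}$ be the reverse of $\pi_1$. Each pair of points changes its relative order exactly once along $\pi_1,\dots,\pi_{n+1}$. We can pass from $\pi_j$ to $\pi_{j+1}$ by repeatedly swapping an adjacent pair that $\pi_{j+1}$ orders the other way. Altogether each pair is swapped exactly once. This gives a simple allowable sequence, and hence a wiring diagram. Every initial segment of every $\pi_j$ is the set of wires below some face. So $\orank(\St(A))\le3$. (For fewer than three points this bound is trivial.)

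Suppose $A$ is tilted. An initial segment of $\pi_j$ consists of the points strictly below some $j$-line $L$, together with the points of $L$ on one side of some $z\in L\setminus\cP$. A small rotation of $L$ about $z$ separates this set from the rest of $\cP$. So $\srank(\St(A))\le3$.
\end{proof}

The next example shows explicitly how a refinement can have full rank, although it uses exponentially many rows. It relies on the fact, familiar from tomography \cite{GM}, that the even and odd vertices of a regular $2n$-gon have the same X-rays in $n$ directions.

\begin{ex}\label{ex:polygon}
Let $n\ge2$. Let $v_i$ be the unit vector at angle $\pi i/n$, for $i$ modulo $2n$, and let $h_j$ be the unit vector at angle $\pi(2j-1)/(2n)$. Then $v_i$ and $v_k$ are tied in column $j$ exactly when $i+k\equiv2j-1\pmod{2n}$. So each $j$-line through a vertex contains one even and one odd vertex.

Take one translate of this polygon for each $\sigma\in\{+,-\}^n$, placed so that no sweep line meets two translates. In the translate $\sigma$, break each tie in column $j$ by putting the even vertex higher if $\sigma_j=+$ and lower if $\sigma_j=-$. This refinement is tilted, so $\srank(A)\le2$.

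Let $B$ represent $A$. Add the rows of $B$ for the even vertices of translate $\sigma$, and subtract the rows for its odd vertices. The result has sign vector $\sigma$. The row space of $B$ thus meets every open orthant, so no nonzero vector is orthogonal to it. Hence $\mrank(A)=n$.
\end{ex}

\subsection{Sparse ties can be broken in the plane}

\begin{defn}
A \emph{core} is a nonempty finite set $S\subset\R^2$ in which each point is tied with other points of $S$ in at least three different columns.
\end{defn}

The next proof places points greedily along a degeneracy order. See \cite{ACH} for the role of degeneracy in a related ordinal realization problem.

\begin{lem}\label{lem:planar}
If $\cQ$ contains no core, then every refinement $A$ of $\cQ$ has monotone rank at most two.
\end{lem}

\begin{proof}
Every nonempty subset of $\cQ$ has a point that is tied with the rest of the subset in at most two columns. Remove such points one at a time and reverse the order. This lists $\cQ$ as $q_1,q_2,\dots$, so that each $q_i$ is tied with earlier points in at most two columns.

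We choose $e_1,e_2,\ldots\in\R^2$ in turn, maintaining that
\[
\sign\bigl((e_i-e_l)\cdot h_j\bigr)=\sign(a_{q_ij}-a_{q_lj})
\quad\text{whenever $q_i$ and $q_l$ are tied in column $j$.}
\]
Suppose $q_i$ is tied with earlier points in column $j$. Those points are already ordered correctly among themselves, so the requirement is that $e_i\cdot h_j$ lie in a nonempty open interval. There are at most two such columns, and their vectors $h_j$ are linearly independent. So $e_i$ exists.

For small $\varepsilon>0$, the matrix with entries $(q_i+\varepsilon e_i)\cdot h_j$ represents $A$ and has rank at most two.
\end{proof}

\section{Refinements of high monotone rank}\label{sec:high}

From now on $h_j=(j,1)$. For an integer $s\ge2$, we use the grid
\[
G_s=[s]\times[ns].
\]
It has $ns^2$ points, and each sweep line contains at most $s$ of them. On $G_s$ the function $p\cdot h_j$ takes values in $[2ns]$, so at most $2n^2s$ sweep lines meet $G_s$. Resolving the coincidences of a grid independently is a standard way to produce many pseudoline arrangements \cite[Section 6.2]{Ma}. We show that most of the resulting matrices have high monotone rank.

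\subsection{Counting sign patterns}

We apply Warren's theorem in the way it is used for sign rank in \cite{AFR,AMY}.

\begin{thm*}[Warren \cite{W}]
Let $q\ge N\ge1$. Any $q$ real polynomials of degree at most two in $N$ variables take at most $(8eq/N)^N$ sign patterns in $\{+,-\}^q$.
\end{thm*}

An $m\times n$ matrix of rank at most $d$ has entries $x_p\cdot y_j$ with $x_p,y_j\in\R^d$. So each comparison within a column is the sign of a quadratic polynomial in $d(m+n)$ variables.

\begin{lem}\label{lem:warren}
Let $\cP$ have $m\ge2$ points, and suppose that $q$ sweep lines each contain at least two of them. Then some tilted refinement of $\cP$ has monotone rank greater than $q/(8(m+n))$.
\end{lem}

\begin{proof}
Put $d=\lfloor q/(8(m+n))\rfloor$. We must find a tilted refinement of monotone rank at least $d+1$, which is trivial if $d=0$. Suppose $d\ge1$, and choose two points on each of the $q$ lines. Tilted refinements order these $q$ pairs in all $2^q$ ways.

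Put $N=d(m+n)$ and $u=q/N\ge8$. If every tilted refinement had monotone rank at most $d$, Warren's theorem would give $2^{uN}\le(8eu)^N$. But $2^u>8eu$ for $u\ge8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
(a) For $m<10$ any tilted refinement of $m$ points will do, so assume $s=\lfloor m/2\rfloor\ge5$. Let
\[
\cP=\{(1,y):y\in[s]\}\cup\{(0,y):y\in[m-s]\}.
\]
The points $(1,y)$ and $(0,y+j)$ are tied in column $j$. Consider only the first $n'=\min(n,s)$ columns. The number of their sweep lines containing two points is at least
\[
\sum_{j=1}^{n'}(s-j)\ge\frac{n'(s-1)}2.
\]
Also $m+n'\le3s+1\le4(s-1)$. By Lemma \ref{lem:warren}, some tilted refinement for these columns has monotone rank greater than $n'/64$. Since $s\ge0.45m$, this is at least $\min(m,n)/150$. Extend it to a tilted refinement for all $n$ columns, and apply Lemma \ref{lem:orank}.

(b) Put $s=\lfloor\sqrt{m/n}\rfloor\ge2$ and $M=n^2s^2$. Write $|L|=|L\cap G_s|$. The numbers $|L|$ sum to $M$, and at most $2n^2s$ of them are nonzero. By $a!\ge(a/e)^a$ and convexity of $x\log x$, the number of refinements of $G_s$ is
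\[
\prod_L|L|!\ \ge\ \Bigl(\frac{s}{2e}\Bigr)^M.
\]
A refinement is determined by the comparisons of tied pairs, and there are at most $Ms$ such pairs. Let $d\le n$ be the largest monotone rank of a refinement of $G_s$, and put $N=d(ns^2+n)\le2M\le Ms$. Apply Warren's theorem with $q=Ms$, repeating polynomials if necessary. Since $(M/N)^N\le e^M$, we get
\[
\Bigl(\frac{s}{2e}\Bigr)^M\le\Bigl(\frac{8eMs}{N}\Bigr)^N\le(8es)^Ne^M.
\]
Therefore
\[
d\ge n\cdot\frac{s^2}{s^2+1}\cdot\frac{\log(s/(2e^2))}{\log(8es)}=\Bigl(1-O\Bigl(\frac1{\log s}\Bigr)\Bigr)n.
\]
Finally, $s^4\ge(s+1)^2>m/n$. Add points until there are $m$, extend the refinement, and apply Lemma \ref{lem:orank}.
\end{proof}

Taking $n=m$ in part (a), and using the allowable sequence from Lemma \ref{lem:orank}, gives the following consequence.

\begin{cor}
For each $m\ge2$, there is a simple allowable sequence on $m$ elements with the following property. If all its permutations are sweep permutations of one point arrangement in $\R^d$, then $d\ge m/150$.
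\end{cor}

\subsection{Full rank}

To reach rank exactly $n$ with polynomially many rows, we count more carefully. A rank deficiency is a single linear relation among the columns. So it is enough to bound the number of refinements represented in a linear subspace. The bound below is a deletion--restriction count in the style of Zaslavsky \cite{Za}. Such counts for Weyl chambers are used in \cite{KVZ}.

\begin{lem}\label{lem:full}
Let $\cP$ have $m$ points. Choose a refinement $A$ by ordering $L\cap\cP$ uniformly at random, independently for each sweep line $L$. Then
\[
\Pr[\mrank(A)<n]\le3^n\,8^{-m}\prod_L\bigl(|L\cap\cP|+1\bigr)^7.
\]
\end{lem}

\begin{proof}
Suppose $B$ represents $A$ and $B\lambda=0$ for some $\lambda\ne0$. Multiply column $j$ by $|\lambda_j|$ whenever $\lambda_j\ne0$. The new matrix still represents $A$, and it lies in
\[
V_\sigma=\{X\in\R^{\cP\times[n]}:X\sigma=0\},\qquad\sigma=\sign\lambda\in\{-1,0,1\}^n\setminus\{0\}.
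\]
There are fewer than $3^n$ such subspaces, each of dimension $mn-m$. We bound the number of refinements represented in one of them.

Say that the position $(p,j)$ \emph{belongs} to the $j$-line through $p$. List the $mn$ positions in any order. Let $l_u$ be the number of positions before the $u$th that belong to the same line as it. Suppose that, among the first $u$ positions, a matrix $X$ has distinct entries on each line. Then the \emph{$u$-pattern} of $X$ is the list of the orders of these entries, one for each line. Let $R_u(k)$ be the largest number of $u$-patterns occurring in a subspace of dimension at most $k$. Clearly $R_0(k)=1$ and $R_u(0)\le1$. We claim that for $u,k\ge1$,
\begin{equation}\label{eq:rec}
R_u(k)\le R_{u-1}(k)+l_uR_{u-1}(k-1).
\end{equation}

Let $V$ have dimension at most $k$. Let $H_1,\dots,H_{l_u}$ be the hyperplanes on which the $u$th entry equals one of the earlier entries on its line. If one of them contains $V$, then no $u$-pattern occurs in $V$. Otherwise, fix a $(u-1)$-pattern occurring in $V$, and let $U$ be the convex set of matrices in $V$ with this pattern. On $U$, the $l_u$ earlier entries have a fixed strict order. The $u$-pattern is determined by where the new entry falls in this order. If two places occur on $U$, then by continuity $U$ meets the hyperplane of every entry between them. So the number of $u$-patterns on $U$ is at most one more than the number of hyperplanes $H_a$ meeting $U$. Each $H_a$ meets at most $R_{u-1}(k-1)$ of the sets $U$, because $\dim(V\cap H_a)\le k-1$. Summing over $U$ proves \eqref{eq:rec}.

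By induction, $R_u(k)\le8^k\prod_{i\le u}(1+l_i/8)$. On a line with $a$ points, the numbers $l_i$ are $0,1,\dots,a-1$, and
\[
\prod_{l=0}^{a-1}(8+l)=a!\binom{a+7}{7}\le a!\,(a+1)^7.
\]
Hence
\[
R_{mn}(mn-m)\le8^{-m}\prod_{i=1}^{mn}(8+l_i)\le8^{-m}\prod_L|L\cap\cP|!\,\bigl(|L\cap\cP|+1\bigr)^7.
\]
Distinct refinements have distinct $mn$-patterns, and there are $\prod_L|L\cap\cP|!$ refinements. A union bound over $\sigma$ finishes the proof.
\end{proof}

\section{Hiding the rank from small submatrices}\label{sec:local}

Lemma \ref{lem:full} needs only that the average sweep line contain many points. Lemma \ref{lem:planar} needs that there be no small cores. The full grid has many small cores, so we thin it out.

\subsection{Random subsets of the grid}

Fix a real number $\tau$ with $0<\tau\le s$. Let $G_s(\tau)$ be the random set that contains each point of $G_s$ independently with probability $\rho=\tau/s$. The expected number of its points on a sweep line is at most $\tau$. Its expected size is
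\[
\mu=\rho ns^2=\tau ns,\qquad\text{so that}\qquad\rho\mu=\tau^2n.
\]

We cannot count cores as in a random graph, because ties in the grid are not independent. For instance, three sides of a parallelogram can force the fourth. We therefore use at most two ties at each point, and average over the order in which the points are revealed.

\begin{lem}\label{lem:cores}
With probability at least $8/9$, the set $G_s(\tau)$ contains no core with at most $\mu/(10^8n^7\tau^5)$ points.
\end{lem}

\begin{proof}
Fix $v\ge1$. A \emph{labeled sequence} is a sequence $p_1,\dots,p_v$ of distinct points of $G_s$ with labels $t_1,\dots,t_v\in\{0,1,2\}$, such that $p_i$ is tied with earlier points in at least $t_i$ different columns.

At most $vn$ sweep lines pass through the earlier points. Each contains at most $s$ grid points, and two of different directions meet in one point. So given the earlier points, there are at most $ns^2$, $vns$ and $v^2n^2$ choices for $p_i$ with label $0$, $1$ and $2$, respectively. Multiply these bounds by $\rho$ to define
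\[
w_0=\mu,\qquad w_1=vn\tau,\qquad w_2=\rho v^2n^2.
\]
Give a labeled sequence the weight $\prod_iw_{t_i}^{-1}$. Let $Z$ be the total weight of the labeled sequences contained in $G_s(\tau)$. Each sequence is contained in $G_s(\tau)$ with probability $\rho^v$. Summing over $(p_v,t_v)$, then over $(p_{v-1},t_{v-1})$, and so on, gives
\[
\E Z\le3^v.
\]

Now let $S$ be a core with $v$ points. For each $p\in S$, choose three \emph{witnesses} in $S$ that are tied with $p$ in three different columns. They are distinct, since two points are tied in at most one column. Given an ordering of $S$, label each point by the number of its witnesses that precede it, replacing $3$ by $2$. This is a labeled sequence.

In a uniformly random ordering, the number of witnesses preceding $p$ is uniform on $\{0,1,2,3\}$. So $p$ gets the labels $0,1,2$ with probabilities $\frac14,\frac14,\frac12$. The geometric mean of the weights of the $v!$ orderings is therefore $(w_0w_1w_2^2)^{-v/4}$. By the AM--GM inequality, a core contained in $G_s(\tau)$ contributes at least $v!\,(w_0w_1w_2^2)^{-v/4}$ to $Z$. Different cores contribute different sequences.

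Using $\rho\mu=\tau^2n$, we compute $w_0w_1w_2^2=v^5n^7\tau^5/\mu$. Since $v!\ge(v/e)^v$, the expected number of cores with $v$ points is at most
\[
\frac{3^v(w_0w_1w_2^2)^{v/4}}{v!}\le\Bigl(\frac{(3e)^4n^7\tau^5v}{\mu}\Bigr)^{v/4}.
\]
As $(3e)^4<10^4$, this is at most $10^{-v}$ for $v\le\mu/(10^8n^7\tau^5)$. The sum over $v\ge1$ is at most $1/9$.
\end{proof}

\subsection{Samples of rows}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\tau=10^4\,n\log n$, and assume $m\ge\tau^2n=10^8n^3\log^2n$. Let $s=\lceil2m/(\tau n)\rceil$. Then $s\ge\tau$ and $2m\le\mu\le3m$.

By Chebyshev's inequality, $G_s(\tau)$ has at least $m$ points with probability at least $1-4/\mu>1/2$. Combine this with Lemma \ref{lem:cores} and discard extra points. We obtain a set $\cP\subseteq G_s$ of exactly $m$ points that contains no core of size at most
\[
\frac{2m}{10^8n^7\tau^5}=\frac{cm}{n^{12}\log^5n},\qquad c=2\cdot10^{-28}.
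\]
By Lemma \ref{lem:planar}, every refinement of $\cP$ satisfies (b).

Next we find a refinement that satisfies (a). Let $\cQ\subseteq\cP$. The numbers $|L\cap\cQ|$ sum to at most $mn$. The number of sweep lines meeting $G_s$ is at most $2n^2s=2n\mu/\tau\le6mn/\tau$. The AM--GM inequality, and the fact that $(1+mn/g)^g$ increases with $g$, give
\[
\prod_L\bigl(|L\cap\cQ|+1\bigr)^7\le(1+\tau/6)^{42mn/\tau}\le2^{m/4}.
\]
The last step is equivalent to $168\log_2(1+\tau/6)\le10^4\log n$. This holds because for $n\ge2$,
\[
\log_2(1+\tau/6)\le\log_2(10^4n^2)\le23\log n.
\]

Let $A$ be a uniformly random refinement of $\cP$. Its restriction to $\cQ$ is a uniformly random refinement of $\cQ$. Apply Lemma \ref{lem:full} to each of the at most $2^m$ subsets with $|\cQ|\ge m/2$. The probability that (a) fails is at most
\[
2^m\cdot3^n\cdot8^{-m/2}\cdot2^{m/4}=3^n2^{-m/4}<1,
\]
since $m>7n$. So some refinement satisfies both (a) and (b). It has $\orank(A)\le2$ by Lemma \ref{lem:orank}, and equality holds by Observation \ref{obs:one}.
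\end{proof}

\begin{cor}\label{cor:sampling}
Let $m$, $n$ and $A$ be as in Theorem \ref{thm:main}. Consider an algorithm, possibly adaptive and randomized, that inspects at most $cm/(n^{12}\log^5n)$ rows of an $m\times n$ matrix and always outputs a valid lower bound on its monotone rank. On the input $A$, its output is at most two.
\end{cor}

\begin{proof}
Fix a run of the algorithm on $A$. The inspected rows have the form $f_j(x_i\cdot y_j)$, with $x_i\in\R^2$, nonzero $y_j\in\R^2$, and increasing bijections $f_j\colon\R\to\R$. Choose generic vectors $x_i$ for the other rows. This gives an $m\times n$ matrix of monotone rank at most two on which the same run occurs.
\end{proof}

\begin{rem}
Theorem \ref{thm:main} also holds with (a) and (b) stated for the \emph{underlying rank} of \cite{L}, where one monotone function is used for all entries. Choose the entries of $A$ so that each column lies entirely below the next. The matrix built in Lemma \ref{lem:planar} has positive entries for small $\varepsilon$, since $p\cdot h_j>0$ on $G_s$. Multiplying its $j$th column by $K^j$, for large $K$, reproduces the order of all entries and keeps the rank at most two. This gives (b). Part (a) holds because underlying rank is at least monotone rank.
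\end{rem}

\subsection{Samples of columns}

To control every set of $k$ columns, we thin the grid further, until the ties in those columns form only small connected clusters.

\begin{proof}[Proof of Theorem \ref{thm:columns}]
For the upper bound, split the columns into $\lceil n/k\rceil$ blocks of size at most $k$. Represent each block by a matrix of rank at most two, and place these matrices side by side.

For the construction, let $m\ge Cn^9$ with $C$ large. Put $\tau=1/(6k)$ and $s=\lfloor3km/n\rfloor$, so that $m/4\le\mu\le m/2$. For $J\subseteq[n]$, the \emph{$J$-graph} joins two points if they are tied in a column of $J$. Put
\[
v=\lceil k\log_2n+\log_2m+6\rceil,\qquad\kappa=\frac1{4\cdot10^8n^7}.
\]
If $C$ is large, then $v\le\kappa m$. We show that with positive probability, $G_s(\tau)$ has all of the following properties.
\begin{enumerate}
\item[(i)] It has at most $m$ points.
\item[(ii)] It contains no core with at most $\kappa m$ points.
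\item[(iii)] For each $J$ of size $k$, every component of its $J$-graph has fewer than $v$ points.
\item[(iv)] At least $mn/(1536k)$ sweep lines contain at least two of its points.
\end{enumerate}

By Chebyshev's inequality, (i) fails with probability at most $1/\mu$. Since $\tau\le1$, Lemma \ref{lem:cores} shows that (ii) fails with probability at most $1/9$.

If (iii) fails, then some $J$-graph has a connected set of exactly $v$ points. There are $v^{v-2}$ trees on $[v]$. Each embeds in the $J$-graph of $G_s$ in at most $ns^2(ks)^{v-1}$ ways. Each connected $v$-set is the image of at least $v!$ such embeddings. So (iii) fails with probability at most
\[
n^k\cdot\frac{v^{v-2}}{v!}\cdot\mu(k\tau)^{v-1}\le6n^k\mu\,(e/6)^v\le6n^k\mu\,2^{-v}<\frac1{20}.
\]

For (iv), the line $jx+y=b$ contains $s$ points of $G_s$ whenever $js<b\le ns$. Summing over $j$ gives at least $sn(n-1)/2\ge sn^2/4$ such lines. Each contains at least two points of $G_s(\tau)$ with probability at least
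\[
\binom s2\rho^2(1-\rho)^{s-2}\ge\frac{\tau^2}4(1-\tau)\ge\frac{\tau^2}8.
\]
Let $q_j$ be the number of $j$-lines containing at least two points of $G_s(\tau)$, and put $q=\sum_jq_j$. Then
\[
\E q\ge\frac{sn^2\tau^2}{32}=\frac{\mu n\tau}{32}\ge\frac{mn}{768k}.
\]
Distinct $j$-lines are disjoint, so $q_j$ is a sum of independent indicators. Hence $\Var q\le n\sum_j\Var q_j\le n\,\E q$. By Chebyshev's inequality, (iv) fails with probability at most $4n/\E q\le3072k/m$. For large $C$, the four failure probabilities sum to less than one.

Fix an outcome satisfying (i)--(iv). Add points of $\R^2$ that are tied with no other point, until the resulting set $\cP$ has $m$ points. This preserves (ii)--(iv). By (iv) and Lemma \ref{lem:warren}, some tilted refinement $A$ of $\cP$ has
\[
\mrank(A)>\frac{mn/(1536k)}{8(m+n)}\ge\frac{n}{24576\,k}.
\]
Lemma \ref{lem:orank} gives $\srank(A)\le2$. By (ii) and Lemma \ref{lem:planar}, any $\kappa m$ rows have monotone rank at most two.

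Finally, let $|J|=k$, and suppose $\cP$ contains a core with respect to the directions in $J$ alone. A component of the $J$-graph on this core is again a core. By (iii) it has fewer than $v\le\kappa m$ points, which contradicts (ii). So Lemma \ref{lem:planar} applies to the directions in $J$, and these $k$ columns have monotone rank at most two.
\end{proof}

\section{Conclusion and Open Questions}\label{sec:open}

The monotone rank is not bounded by any function of the oriented matroid rank, even when the latter is two. Theorem \ref{thm:linear} shows that deciding representability would not close the gap. Theorems \ref{thm:main} and \ref{thm:columns} show that neither would solving the problem exactly on all small submatrices.

These are worst-case statements about exact monotone rank. In each refinement, the original planar arrangement orders any given pair of rows correctly in all columns but at most one. So our examples do not rule out useful guarantees for approximate versions of monotone rank. We also leave open the questions in \cite{L} about how large $\orank$ itself can be, in general and for Hadamard matrices.

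We have not optimized the exponent $12$ in Theorem \ref{thm:main}. We do not even know whether the fraction of rows in part (b) must tend to zero as $n$ grows.

\begin{question}
Fix $0<\kappa<1$. If every $\lceil\kappa m\rceil$ rows of an $m\times n$ matrix have monotone rank at most two, is its monotone rank bounded by a function of $\kappa$?
\end{question}

If so, Theorem \ref{thm:columns} with $k=2$ shows that this function grows at least like $\kappa^{-1/7}$.

At oriented matroid rank three, $n+1$ rows suffice for monotone rank $n$. At oriented matroid rank two, we used about $n^3\log^2n$ rows.

\begin{question}
How many rows are needed for a matrix with $n$ columns to have oriented matroid rank two and monotone rank $n$?
\end{question}

\begin{question}
The largest monotone rank of an $m\times m$ matrix with oriented matroid rank two lies between $m/150$ and $m-1$. What is its asymptotic value?
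\end{question}

\end{document}
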